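# Localization of Exploration in Decentralized Cooperative Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the DDUCB algorithm of Martínez-Rubio, Kanade and Rebeschini, $N$ agents play the same stochastic bandit and average their statistics by Chebyshev-accelerated gossip. We ask which agents pay the network's regret. Under exact averaging, all pay equally. We show that the residual gossip error, however small, changes the answer. Take Gaussian rewards and a network with delocalized eigenvectors, such as a cycle, a path or a random regular graph. For generic gossip weights and all but a $3/N$ fraction of the stage lengths, almost surely only $\operatorname{polylog}(N)$ agents pull a given suboptimal arm infinitely often. At the default stage length we prove that this number is $o(N)$ on cycles, and we exhibit networks where three agents each carry a third of the expected regret. A correction that needs no extra communication restores equal shares.

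## 1 Introduction

A learner in a stochastic multi-armed bandit must keep pulling arms that look inferior, and this costs her regret of order $\ln T$ over $T$ rounds. When $N$ learners face the same bandit and exchange information, the cost needs to be paid only once for the whole group.

Martínez-Rubio, Kanade and Rebeschini [1] achieve this on an arbitrary network with Decentralized Delayed UCB (DDUCB). Observations are mixed by a Chebyshev polynomial of the gossip matrix, until every agent gives every observation a weight within a factor $1\pm\varepsilon$ of uniform. All agents thus apply the same rule to almost the same numbers, and one expects each to pay about $1/N$ of the regret. We show that this is typically false.

**Problem Formulation.** Call an agent an *explorer* of a suboptimal arm if she pulls it infinitely often. We fix the network, let $T\to\infty$, and ask how many explorers DDUCB has and how they share the regret.

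**Main Contributions.** The shares are determined by the shape of the gossip error, and its size is irrelevant. A Chebyshev polynomial oscillates over the spectrum, so its error resembles a random indefinite matrix. The explorers must span an essentially positive definite block of this matrix, and such blocks are small. We prove the following.

- The limiting shares are exactly the stable solutions of a complementarity problem given by the gossip error (Theorem 3.2).
- If the Laplacian has delocalized eigenvectors, then for most stage lengths there are only $\operatorname{polylog}(N)$ explorers per arm. On cycles and paths the bound is $O(\ln^2N\ln\ln N)$. This is our main result (Theorem 3.3).
- At the stage length recommended in [1], cycles have $o(N)$ explorers per arm. On some other networks, an agent's expected regret does not tend to zero relative to the network's as $N$ grows (Theorem 3.4).
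- A small change in the weight that an agent gives to her own data yields either equal shares or a single explorer, according to its sign (Remark 3.7).

**Future work.** Our results are asymptotic in $T$, and we do not bound the time that localization takes. Theorem 3.3 covers most stage lengths but does not identify them. We leave open the true order of the number of explorers, and whether it is polylogarithmic at the default stage length.

### 1.1 Related Work

**Distributed Algorithms.** Polynomial acceleration of gossip is standard [2, 3]. The polynomial is normally judged by the norm of its error. Here the signs of the error matter.

**Decentralized Bandits.** Individual regret of order $1/N$ times the single-agent regret is obtained with other algorithms by Yang et al. [4] and by Barnea, Lancewicki and Mansour [5]. Landgren, Srivastava and Leonard [6] propose a centrality index to rank agents under running consensus, supported by upper bounds and simulations. Unequal shares are known to arise by design, through a leader [7] or through an agent who runs a different policy [8]. Strong laws for single-agent UCB appear in [9, 10].

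**Techniques.** Our equilibrium conditions, their quadratic potential and the role of negative eigenvalues come from the network public goods games of Bramoullé, Kranton and D'Amours [11]. Excluding unstable limits follows the spirit of Pemantle [12], although our threshold dynamics need a different proof. Passing to a well-spread subset before a union bound is an idea from the study of random Cayley graphs [13]. We find that subset by the method of Ahlswede and Winter [14].

## 2 Model and Problem Formulation

The agents are the $N\ge2$ nodes of a connected graph with Laplacian $L$ and maximum degree $d_{\max}$. In each round every agent pulls one of $K$ arms and then talks to her neighbors. Arm $k$ gives independent $\mathcal N(\mu_k,\sigma^2)$ rewards. We assume $\mu_1>\mu_2\ge\dots\ge\mu_K$ and put $\Delta_k=\mu_1-\mu_k$.

Let $n^k_{T,i}$ count the pulls of arm $k$ by agent $i$ up to time $T$. Her pseudo-regret, her expected regret and the regret of the network are
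$$\hat R_i(T)=\sum_k\Delta_kn^k_{T,i},\qquad R_i(T)=\mathbb E\hat R_i(T),\qquad R(T)=\sum_iR_i(T).$$

The gossip matrix is $P=I-hL$, with step size $0<h<1/d_{\max}$. The experiments of [1] use $h=1/(d_{\max}+1)$. Let $\lambda_2$ be an eigenvalue of $P$ of second largest modulus, and assume $\lambda:=|\lambda_2|>0$. We measure delocalization by
$$\nu=N\max\{\|v\|_\infty^2: v\text{ is a unit eigenvector of }L\}\ \ge1.$$

We write $|v|$ for the $\ell_1$ norm, $\|\cdot\|$ for the Euclidean or operator norm, and $M_{SS}$ for a principal submatrix.

## 3 Algorithm

We recall Algorithm 1 of [1]. In stage $0$ every agent pulls every arm once. Each later stage has $C$ rounds, during which each agent plays a single arm. Meanwhile the network applies
$$q_C(P)=T_C(P/\lambda)/t_C,\qquad t_C:=T_C(1/\lambda),$$
to the counts and reward sums of the previous stage. Here $T_C$ is the Chebyshev polynomial of degree $C$.

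Let $n^k(m),Y^k(m)\in\mathbb R^N$ hold each agent's number of pulls and sum of rewards for arm $k$ in stages $0,\dots,m$. Put $W=Nq_C(P)$ and $s_m=N(K+mC)$. In stage $1$ an agent uses only her own data. In stage $m+2$, agent $i$ plays the arm maximizing
$$I_i^k(m)=\frac{(WY^k(m))_i}{(Wn^k(m))_i}+\sqrt{\frac{2\eta\sigma^2\ln s_m}{(Wn^k(m))_i}},\tag{1}$$
where $\eta>1$ and ties go to the smallest $k$.

The default stage length is $C_\varepsilon=\lceil\ln(2N/\varepsilon)/\sqrt{2\ln(1/\lambda)}\rceil$, with recommended values $\eta=2$ and $\varepsilon=1/22$. We allow any $\varepsilon\le1/22$ and any $C\ge C_\varepsilon$. Since $\cosh u\le e^{u^2/2}$, we have $t_C\ge N/\varepsilon$. Also
$$W=\mathbf 1\mathbf 1^\top+\frac N{t_C}U,\qquad U:=T_C(P/\lambda)\Big(I-\frac{\mathbf 1\mathbf 1^\top}N\Big),\qquad\|U\|\le1.\tag{2}$$
Hence $|W_{ij}-1|\le\varepsilon$. In particular $W$ is a *weight matrix*: it is symmetric, with positive entries and row sums $N$.

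An *equilibrium* of a weight matrix is a vector $x\ge0$ such that $Wx\ge\mathbf 1$, with equality on the support $S$ of $x$. In words, everybody sees enough samples and the explorers see just enough. The equilibrium is *strict* if $(Wx)_i>1$ for $i\notin S$, and *stable* if $W_{SS}$ is positive definite. We call $W$ *regular* if all its equilibria are strict.

For the matrix (2), these notions depend only on $U$. A probability vector $p$ is proportional to an equilibrium exactly when it is supported on the set where $Up$ is minimal. Strictness means that its support is that whole set. Zero-sum vectors on $S$ are $W_{SS}$-orthogonal to $x_S$, so
$$x\text{ is stable}\iff v^\top Uv>0\text{ for all nonzero zero-sum }v\text{ supported on }S.\tag{3}$$

**Lemma 3.1.** *If $W$ is regular, it is invertible, it has finitely many equilibria, and $W_{SS}$ is invertible at each of them. For all but countably many $h$, the matrix (2) is regular for every $C\ge C_\varepsilon$.*

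**Theorem 3.2 (Limiting shares).** *Run (1) with a regular weight matrix $W$.*

1. *For each $k\ge2$ there is almost surely a stable equilibrium $X^k$ such that, for all $i$,*
$$\frac{n^k_{T,i}}{\ln T}\longrightarrow\frac{2\eta\sigma^2}{\Delta_k^2}X_i^k.$$
*The explorers of arm $k$ are exactly the agents in the support of $X^k$.*
2. *Every tuple of stable equilibria occurs as $(X^2,\dots,X^K)$ with positive probability.*
3. *If $\eta>\max_{i,j}W_{ij}$, the convergence also holds in $L^1$.*

For DDUCB we have $1/(1+\varepsilon)\le|X^k|\le1/(1-\varepsilon)$. So the gossip error barely affects the total amount of exploration. Its effect on the shares is much larger.

**Theorem 3.3 (Localization).** *There is an absolute constant $c$ such that the following holds on every connected graph, for all but countably many $h$. Let $\beta=2\nu\ln N$. For all $C$ in a set of integers of lower density at least $1-3/N$, almost surely every suboptimal arm has at most*
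$$c\,\beta^2\ln\beta$$
*explorers under DDUCB. This set of stage lengths does not depend on the bandit or on $\eta$.*

Cycles and paths have $\nu\le2$. On a vertex-transitive graph, $\nu$ is the largest multiplicity of an eigenvalue. For fixed $d\ge3$, a random $d$-regular graph has $\nu\le(\ln N)^{O(1)}$ with probability tending to one [15]. Localization therefore occurs on both slowly and rapidly mixing networks.

More gossip does not remove it. As $C\to\infty$ the matrix $W$ tends to $\mathbf 1\mathbf 1^\top$, under which all agents would act identically from stage $2$ on. Yet the theorem applies to most large $C$.

**Theorem 3.4 (Default stage length).** *Let $\eta=2$, $\varepsilon=1/22$ and $C=C_\varepsilon$.*

1. *Fix $h\in(0,1/2)$ outside a countable set. On the $N$-cycle, almost surely each suboptimal arm has at most $\delta_NN$ explorers, where $\delta_N\to0$ is deterministic.*
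2. *Take the complete bipartite graph with $3$ hubs and $N-3$ other nodes, and $h=1/(d_{\max}+1)$. For infinitely many $N$, almost surely each suboptimal arm has exactly one explorer, who is a hub. Each hub $i$ then has $R_i(T)/R(T)\to1/3$.*

**Remark 3.5 (Lower bound).** Let $s$ be the bound in Theorem 3.3. Almost surely all but $(K-1)s$ agents have bounded pseudo-regret, while
$$\lim_{T\to\infty}\frac{\max_i\hat R_i(T)}{\ln T}\ge\frac{2\eta\sigma^2}{(1+\varepsilon)\,s\,\Delta_2}.$$
For fixed $K$ and the networks above, the worst-off agent thus gains only a polylogarithmic factor from having $N-1$ partners. On a vertex-transitive graph, symmetry hides this in expectation.

**Remark 3.6 (Comparison with previous work).** The analysis in [1] bounds only $R(T)$, and [5] lists DDUCB as having no individual guarantee. Theorem 3.4 shows that no guarantee of the form $R_i(T)\le O(N^{-1}\sum_{k\ge2}\sigma^2\ln T/\Delta_k)+o(\ln T)$ holds for it. In contrast with [7, 8], the agents here run the same rule and nobody is assigned a role.

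**Remark 3.7 (Variants of DDUCB).** Let each agent combine the output of the gossip with her own input, so that
$$W=N\,\frac{T_C(P/\lambda)+\kappa I}{t_C+\kappa},\qquad\kappa=\pm2.$$
This needs no communication and keeps $|W_{ij}-1|\le4\varepsilon$.

For $\kappa=2$ the matrix is positive definite, so its only equilibrium is $\mathbf 1/N$. For every graph, every $h$ and every $\eta>1+4\varepsilon$, Theorem 3.2 gives
$$\frac{R_i(T)}{\ln T}\longrightarrow\frac\eta N\sum_{k\ge2}\frac{2\sigma^2}{\Delta_k}\qquad\text{for all }i.$$
By the Lai–Robbins bound [16] for the network, this is optimal up to the factor $\eta$, which can be taken arbitrarily close to $1$.

For $\kappa=-2$ the matrix is negative definite on zero-sum vectors. For all but countably many $h$ it is regular, and each suboptimal arm then has exactly one explorer.

## References

[1] D. Martínez-Rubio, V. Kanade, P. Rebeschini. Decentralized cooperative stochastic bandits. NeurIPS, 2019.

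[2] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. ICML, 2017.

[3] R. Berthier, F. Bach, P. Gaillard. Accelerated gossip in networks of given dimension using Jacobi polynomial iterations. arXiv:1805.08531.

[4] L. Yang, X. Wang, M. Hajiesmaili, L. Zhang, J. Lui, D. Towsley. Cooperative multi-agent bandits: distributed algorithms with optimal individual regret and constant communication costs. arXiv:2308.04314.

[5] I. Barnea, T. Lancewicki, Y. Mansour. Individual regret in cooperative stochastic multi-armed bandits. NeurIPS, 2025.

[6] P. Landgren, V. Srivastava, N. Leonard. Distributed cooperative decision making in multi-agent multi-armed bandits. arXiv:2003.01312.

[7] P.-A. Wang, A. Proutiere, K. Ariu, Y. Jedra, A. Russo. Optimal algorithms for multiplayer multi-armed bandits. AISTATS, 2020.

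[8] C. Jung, S. Kannan, N. Lutz. Quantifying the burden of exploration and the unfairness of free riding. arXiv:1810.08743.

[9] W. Cowan, M. Katehakis. Exploration–exploitation policies with almost sure, arbitrarily slow growing asymptotic regret. Probab. Engrg. Inform. Sci., 2020.

[10] L. Fan, P. Glynn. The typical behavior of bandit algorithms. arXiv:2210.05660.

[11] Y. Bramoullé, R. Kranton, M. D'Amours. Strategic interaction and networks. Amer. Econ. Rev., 2014.

[12] R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. Ann. Probab., 1990.

[13] N. Alon, A. Orlitsky. Repeated communication and Ramsey graphs. IEEE Trans. Inform. Theory, 1995.

[14] R. Ahlswede, A. Winter. Strong converse for identification via quantum channels. IEEE Trans. Inform. Theory, 2002.

[15] J. Huang, H.-T. Yau. Spectrum of random $d$-regular graphs up to the edge. Comm. Pure Appl. Math., 2024.

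[16] T. L. Lai, H. Robbins. Asymptotically efficient adaptive allocation rules. Adv. Appl. Math., 1985.

[17] M. Talagrand. A new look at independence. Ann. Probab., 1996.

[18] S. Graham, G. Kolesnik. *Van der Corput's Method of Exponential Sums*. Cambridge, 1991.

## A Proofs

### A.1 Proof of Theorem 3.2

Rescale so that $\sigma=1$. Let $w_-$ and $w_+$ be the smallest and largest entries of $W$.

For each agent and arm, draw in advance a *stack* of independent centered Gaussians. Its first entry, of variance $1$, is the noise of her initial pull. The later entries, of variance $C$, are the total noises of her successive stages on that arm. Let $\mathcal F_m$ be the history through stage $m$. At a stopping time, the unused entries keep their law and are independent of the history.

Put $Z^k=Y^k-\mu_kn^k$ and $a^k=Wn^k$. For $k\ge2$ put $\ell^k_m=2\eta\ln s_m/\Delta_k^2$. When $k$ is fixed we drop it and write $d_m=\ell_{m+1}-\ell_m=O(1/m)$. We use two lemmas, proved in Appendix A.3.

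**Lemma A.1.** *Almost surely $0<I_i^1(m)-\mu_1=O(m^{-1/3})$ for large $m$, and for each $k\ge2$:*

- *$|n^k(m)|=O(\ln m)$;*
- *agent $i$ plays $k$ in stage $m$ only if $a_i^k(m)\le(1+o(1))\ell_m^k$;*
- *every limit point of $n^k(m)/\ell_m^k$ is an equilibrium.*

**Lemma A.2.** *If $W$ is regular and the equilibrium $x$ is not stable, then $\mathbb P(n^k(m)/\ell^k_m\to x)=0$.*

*Proof (Theorem 3.2).* **Part 1.** The sequence $n^k(m)/\ell_m^k$ is bounded and its increments vanish, so its set of limit points is connected. By Lemmas 3.1 and A.1 it converges to an equilibrium, which is stable by Lemma A.2. Strictness and the second item of Lemma A.1 show that agents outside the support stop playing $k$. Finally, $\ln s_m\sim\ln T$ when round $T$ lies in stage $m$.

**Part 2.** Fix stable equilibria $x^k$ with supports $S_k$. For each profile $b$ of stage-1 choices, define an auxiliary process on the same stacks. It plays $b$ in stage $1$. Afterwards agent $i$ maximizes (1) over arm $1$ and the arms $k$ with $i\in S_k$.

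As noted in its proof, Lemma A.1 applies to this process with the equilibrium conditions imposed on $S_k$ only. These are the optimality conditions for minimizing the strictly convex function $\frac12x^\top W_{S_kS_k}x-\mathbf 1^\top x$ over $x\ge0$. Hence $n^k/\ell^k\to x^k$. By strictness, $I_i^k(m)<I_i^1(m)$ for $i\notin S_k$ and all but finitely many $m$.

Now subtract $H\,W^{-1}\mathbf 1_{S_k^c}$ from the vector of initial noises of each arm $k\ge2$. Along a fixed sequence of plays, this lowers $I_i^k(m)$ by $H/a_i^k(m)$ for $i\notin S_k$ and changes no other index. For a large constant $H$, with positive probability this puts every forbidden index below $I_i^1(m)$, for all $m$ and all of the finitely many $b$. On that event, the true algorithm run on the shifted stacks follows one of the auxiliary processes. The shifted stacks have a law equivalent to the original one, which proves the claim.

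**Part 3.** The process $(WZ^1(m))_i$ is a martingale with conditionally Gaussian increments. Its total conditional variance is $V_m\le w_+a_i^1(m)$, and
$$\mathbb P\big((WZ^1(m))_i\le-t,\ V_m\le v\big)\le e^{-t^2/2v}.$$
Split the range of $a_i^1(m)$ into $O(\ln s_m)$ intervals of ratio $r\in(1,\eta/w_+)$. This gives
$$\mathbb P(I_i^1(m)\le\mu_1)=O\big(s_m^{-\eta/(rw_+)}\ln s_m\big).$$
So $\Xi_1=\#\{(i,m):I_i^1(m)\le\mu_1\}$ is integrable.

The variable $\Xi_2=\max_j\sup_m(Z_j^k(m)-\Delta_kn_j^k(m)/4)^+$ is also integrable, being bounded by maxima of Gaussian walks with negative drift. If $I_i^k(m)>\mu_1$, then $a_i^k(m)\le\max(4\ell_m,4N\Xi_2/\Delta_k)$. Every other choice of arm $k$ after stage $1$ is counted by $\Xi_1$. Therefore $|n^k(m)|\le c(\ell_m+\Xi_1+\Xi_2+1)$ for a deterministic $c$, and dominated convergence applies. $\square$

### A.2 Proof of Theorem 3.3

Call a symmetric matrix *conditionally positive on $S$* if its quadratic form is nonnegative on zero-sum vectors supported on $S$. The proof rests on the following lemma, proved in Appendix A.3.

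**Lemma A.3.** *Let $E_1,\dots,E_r$ be projections onto mutually orthogonal subspaces, with sum $I-\mathbf 1\mathbf 1^\top/N$ and diagonal entries at most $\nu/N$, where $\nu\ge1$. Let $f_2,\dots,f_r\in[-1,1]$ be independent and symmetric, with variance $1/2$. Put*
$$U(f)=E_1+\sum_{a\ge2}f_aE_a.$$
*With probability at least $1-3/N$, the matrix $U(f)$ is not conditionally positive on any set of size greater than $c\beta^2\ln\beta$, where $\beta=2\nu\ln N$.*

*Proof (Theorem 3.3).* Let $\omega_1,\dots,\omega_r$ be the distinct positive eigenvalues of $L$, with eigenprojections $E_a$. Number them so that $\lambda_2=1-h\omega_1$; then $\omega_1$ is the smallest or the largest. We have $(E_a)_{ii}\le\nu/N$. With $\theta_a=\arccos((1-h\omega_a)/\lambda)$,
$$U=\pm E_1+\sum_{a\ge2}\cos(C\theta_a)E_a.$$

Put $t=\sqrt{h/(2\lambda)}$ and $b_a=\sqrt{|\omega_a-\omega_1|}$. Then $(1-h\omega_a)/\lambda_2=1-2t^2b_a^2$. So either $\theta_a$ or $\pi-\theta_a$ equals $2\arcsin(tb_a)$, according to the sign of $\lambda_2$.

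The numbers $b_a$, $a\ge2$, are distinct and positive. Comparing Taylor coefficients gives a Vandermonde system, which shows that every nontrivial linear combination of the functions $\arcsin(tb_a)$ is a nonconstant analytic function of $t$. For each sign of $\lambda_2$, the map $h\mapsto t$ is injective. It follows that $\pi,\theta_2,\dots,\theta_r$ are linearly independent over $\mathbb Q$ for all but countably many $h$.

For such $h$, Weyl's theorem says that $(C\theta_a)_{a\ge2}$ is equidistributed modulo $2\pi$ as $C$ runs through the integers. Cosines of independent uniform angles satisfy the assumptions of Lemma A.3. The set of vectors $f$ for which its conclusion fails is closed. Hence the integers $C$ for which $(\cos C\theta_a)_{a\ge2}$ falls in this set have upper density at most $3/N$.

Exclude also the values of $h$ excluded in Lemma 3.1. By Theorem 3.2 and (3), $U$ is conditionally positive on the set of explorers of each suboptimal arm. So is $U(f)\succeq U$, where $f_a=\cos C\theta_a$. The bound follows. $\square$

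### A.3 Other proofs

*Proof (Lemma 3.1).* Let $x$ be an equilibrium with support $S$. Suppose $W_{SS}v=0$ for a nonzero $v$ supported on $S$. Since $W$ has positive entries, $v$ has a negative entry. Take the largest $t\ge0$ such that $x+tv\ge0$ and $W(x+tv)\ge\mathbf 1$. Then $x+tv$ is an equilibrium that is not strict.

So for regular $W$ each such $W_{SS}$ is invertible, and $S$ determines $x$. The equilibrium $\mathbf 1/N$ shows that $W$ itself is invertible.

If an equilibrium is not strict at $i\notin S$, put $S'=S\cup\{i\}$. Replacing column $i$ of $W_{S'S'}$ by $\mathbf 1$ then gives a singular matrix. For $\kappa\in\{0,\pm2\}$, the matrix $W$ of (2) or Remark 3.7 is a nonzero multiple of
$$T_C\Big(\pm\frac{I-hL}{1-h\omega}\Big)+\kappa I,$$
where $\omega$ is the smallest positive or the largest eigenvalue of $L$. The determinants in question, computed from this expression, are rational functions of $h$. They are nonzero at $h=0$, where the expression is a nonzero multiple of $I$. So each $C$ excludes finitely many $h$. $\square$

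*Proof (Lemma A.1).* In this proof the implied constants may be random. The law of the iterated logarithm gives $\|Z^k(m)\|=O(\sqrt{|n^k(m)|\ln\ln s_m})$. Since $a_i^k\ge w_-|n^k|$,
$$I_i^k(m)=\mu_k+\big(1+O((\ln m)^{-1/3})\big)\sqrt{2\eta\ln s_m/a_i^k(m)}.$$
Thus $I_i^1>\mu_1$ eventually. Fix $k\ge2$. Counts have bounded increments, so
$$a_i(m)\le\ell_m+O(\ell_m^{2/3})\quad\text{if $i$ plays $k$ in stage $m$ or $m+1$.}\tag{4}$$
Hence $|n^k(m)|=O(\ln m)$ for all $k\ge2$, and so $I_i^1-\mu_1=O(m^{-1/3})$.

For large $m$ there is therefore an $m'\in[m/2,m]$ such that everybody plays arm $1$ in stage $m'+2$. Using $I_i^k(m')\le I_i^1(m')$ and $\ell_m-\ell_{m'}=O(1)$, we get
$$a_i(m)\ge\ell_m-O(\ell_m^{2/3})\quad\text{for all }i.\tag{5}$$

Put $x_m=n(m)/\ell_m$, $F(x)=\frac12x^\top Wx-\mathbf 1^\top x$ and $D(x)=x^\top(Wx-\mathbf 1)$. By (5), $D(x_m)\ge-O(\ell_m^{-1/3})$. With $e_m=n(m+1)-n(m)$ we have $x_{m+1}-x_m=(e_m-d_mx_m)/\ell_{m+1}$. Expanding $F$ and using (4),
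$$F(x_{m+1})-F(x_m)\le-|D(x_m)|\frac{d_m}{\ell_{m+1}}+O\big((|e_m|+d_m)\ell_m^{-4/3}\big).$$
The error terms are summable because $|n(m)|=O(\ell_m)$. Since $F(x_m)$ is bounded,
$$\sum_m|D(x_m)|\,d_m/\ell_{m+1}<\infty.$$

For $m<m'$, apply (4) and (5) to the last agent who plays $k$ in stages $m+1,\dots,m'$, if there is one. This gives
$$w_-|n(m')-n(m)|\le\ell_{m'}-\ell_m+O(\ell_{m'}^{2/3}).$$
So if $|D(x_m)|>\delta$ for a large $m$, then $|D(x_{m'})|>\delta/2$ as long as $\ell_{m'}\le(1+\delta')\ell_m$, for some $\delta'>0$ independent of $m$. By the convergence of the series this happens only finitely often. Thus $D(x_m)\to0$, and by (5) all limit points are equilibria.

In the auxiliary processes of Appendix A.1, (5) holds for $i\in S_k$, and the other coordinates of $x_m$ are $O(1/\ell_m)$. The argument is otherwise unchanged. $\square$

*Proof (Lemma A.2).* We show that a process converging to $x$ returns to a bounded set of states. From there, three stages of suitable noise push it away from $x$.

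Let $S$ be the support of $x$, let $M=W_{SS}$, and put $Q(v)=\frac12v^\top M^{-1}v$. The matrix $M$ is invertible and not positive definite, so there is a unit vector $w$ with $Q(w)=-8q<0$. Let $\zeta>0$ be a small constant, fixed below. Implied constants are now deterministic, and do not depend on $\zeta$ or on the scale $H$ used below.

**Step 1: slacks.** For each suboptimal arm $j$ put $z^j=WZ^j/\Delta_j$, and define the *slack*
$$y_i^j(m)=\frac{(a_i^j-z_i^j)^2}{a_i^j}-\ell_m^j.$$
Almost surely $z_i^j/a_i^j\to0$, and for large $m$
$$\mu_1-I_i^j=\frac{\Delta_j\,y_i^j}{a_i^j-z_i^j+\sqrt{a_i^j\ell^j_m}}.$$
By Lemma A.1, the limit points of $a_i^j/\ell^j$ lie in $[1,w_+/w_-]$. So there is a deterministic $A\ge1$ such that, eventually, $(\mu_1-I_i^j)\ln s_m$ equals $y_i^j$ times a factor in $[1/A,A]$. Eventually also $0<(I_i^1-\mu_1)\ln s_m<1/A$. For large $m$, the choice of agent $i$ in stage $m+2$ therefore obeys three rules:

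- **(R1)** She plays $j\ge2$ only if $y_i^j(m)\le0$.
- **(R2)** If some $y_i^j(m)<-1$, she plays a suboptimal arm.
- **(R3)** If, for some $B\ge1$, $y_i^k(m)<-A^2B$ and her other slacks are at least $-B$, she plays $k$.

Call stage $m$ *quiet* if all slacks of all agents are at least $-1$. By (R2), only $O(\ln m)$ of the first $m$ stages are not quiet, almost surely. So the sum of $d_m$ over non-quiet stages is finite.

Write $y=y_S^k$. Take $m_0$ so large that all increments of all $\ell^j$ are at most $1$ from then on. Let $\Omega_0$ be the event that $n^k/\ell\to x$, that $y/\ell\to0$, and that from stage $m_0$ on:

- rules (R1) and (R3) hold;
- $|z_i^j|\le\zeta a_i^j$ for all $i$ and all $j\ge2$;
- nobody outside $S$ plays $k$;
- the sum of $d_m$ over non-quiet stages is at most $1$.

Up to a null set, $\{n^k/\ell\to x\}$ is the union of these events over $m_0$. It suffices to prove $\mathbb P(\Omega_0)=0$.

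On the convex cone $|z|\le\zeta a$, the function $(a-z)^2/a$ has gradient $(1,-2)+O(\zeta)$. So on $\Omega_0$, increments between any two stages from $m_0$ on satisfy
$$\delta y_i^j=\delta a_i^j-2\,\delta z_i^j-\delta\ell^j+O\big(\zeta(|\delta a_i^j|+|\delta z_i^j|)\big).\tag{6}$$

Call stage $\tau$ *$H$-tame* if, in every stack and for every $p$, the first $p$ entries unused after stage $\tau$ sum to at most $\zeta(H+p)$ in absolute value. By the exponential martingale inequality, a stopping time fails to be $H$-tame with conditional probability at most $2NKe^{-2\zeta^2H/C}$. For increments starting at an $H$-tame stage, (6) becomes
$$\delta y^j=W\delta n^j-\delta\ell^j\,\mathbf 1+O\big(\zeta(H+|\delta n^j|)\big).\tag{7}$$

**Step 2: a deterministic claim.** *On $\Omega_0$, let $\tau\ge m_0$ be $H$-tame, with $H\ge1/\zeta$ and $\|y(\tau)\|\le H$. Then $Q(y(\tau))>-qH^2$, and some quiet stage $m\ge\tau$ has $\|y(m)\|\le H/2$.*

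Put $u_m=\ell_m-\ell_\tau$, $H_m=H+u_m$ and $p(m)=n_S^k(m)-n_S^k(\tau)$. If somebody plays $k$ in stage $r+2$ with $r\ge\tau$, then (R1) and (7) give
$$w_-|p(r)|\le H_r+O(\zeta(H+|p(r)|)).$$
For small $\zeta$ it follows that $|p(m)|=O(H_m)$ for all $m\ge\tau$. Define
$$g(m)=y(\tau)+M(p(m)-u_mx_S).$$
This sequence has bounded increments and $\|g(m)\|=O(H_m)$. Since $Mx_S=\mathbf 1$, (7) gives $\|g(m)-y(m)\|=O(\zeta H_m)$.

For $\tau\le r<m$, let $\bar g_r=(g(r)+g(r+1))/2$. Then
$$Q(g(r+1))-Q(g(r))=\bar g_r^\top(p(r+1)-p(r))-d_r\,\bar g_r^\top x_S.$$
The vector $\bar g_r$ is within $O(\zeta H_m)$ of $y(r)$, and also of $y(r-1)$ if $r>\tau$. We sum over $r$ and bound the terms as follows.

- By (R1), the first terms add up to at most $O(H)+O(\zeta H_m)|p(m)|=O(\zeta H_m^2)$.
- At a quiet stage, $x_S^\top y(r)\ge c_1\|y(r)\|-O(1)$, where $c_1=\min_{i\in S}x_i$.
- The second terms of non-quiet stages add up to $O(H_m)=O(\zeta H_m^2)$.

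Consequently
$$Q(y(m))\le Q(y(\tau))-c_1\sum_{\substack{\tau\le r<m\\ r\text{ quiet}}}\|y(r)\|\,d_r+O(\zeta H_m^2).\tag{8}$$

Suppose the claim fails. Then either (i) $Q(y(\tau))\le-qH^2$, or (ii) $\|y(m)\|>H/2$ at every quiet $m\ge\tau$. We prove by induction that $\|y(m)\|\ge\theta H_m$ at every quiet $m\ge\tau$, for a constant $\theta\in(0,1)$. This contradicts $y/\ell\to0$.

Choose $\Lambda$ with $|Q(v)|\le\Lambda\|v\|^2$. The sum of $H_rd_r$ over quiet $r\in[\tau,m)$ is at least $(H_m^2-H^2)/3-H_m$. So (8) and the induction hypothesis give
$$\Lambda\|y(m)\|^2\ge-Q(y(\tau))+\frac{c_1\theta}3(H_m^2-H^2)-c_2\zeta H_m^2.$$
In case (i), the right side is at least $(c_1\theta/3-c_2\zeta)H_m^2$, provided $c_1\theta\le3q$. In case (ii) there is nothing to prove unless $H<2\theta H_m$. The right side is then at least
$$\big(c_1\theta/3-4\theta^2(\Lambda+c_1)-c_2\zeta\big)H_m^2.$$
Choose $\theta$ small, and then $\zeta$ small. Both bounds exceed $\Lambda\theta^2H_m^2$, which proves the claim.

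**Step 3: return to a bounded set.** Call stage $\tau$ *ready* if $\|y(\tau)\|\le B$, all slacks of the other arms are at least $-B$, and somebody plays $k$ in stage $\tau+1$. This event is in $\mathcal F_\tau$. We show that there is a constant $B\ge1$ such that, for every $m\ge m_0$,
$$\mathbb P\big(\Omega_0^c\cup\{\text{some stage }\tau\ge m\text{ is ready}\}\mid\mathcal F_m\big)\ge1/2.\tag{9}$$

Fix a large constant $H_*\ge1/\zeta$. Let $J\ge1$ be minimal with $\|y(m)\|\le2^JH_*$, and put $\tau_J=m$. For $j=J,\dots,1$, let $\tau_{j-1}$ be the first quiet stage from $\tau_j$ on with $\|y\|\le2^{j-1}H_*$. By a union bound, with conditional probability at least $1/2$ every finite $\tau_j$ is $2^jH_*$-tame. Assume this event and $\Omega_0$. By Step 2, all $\tau_j$ are finite.

Let $\tau\ge\tau_0$ be the first stage such that somebody plays $k$ in stage $\tau+1$. It exists because $|n^k|\to\infty$. Up to that stage, $y(r)=y(\tau_0)-(\ell_r-\ell_{\tau_0})\mathbf 1$. Such a stage is not quiet once $\ell_r-\ell_{\tau_0}>H_*+1$, so $\ell_\tau-\ell_{\tau_0}\le H_*+3$.

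Thus $\|y(\tau)\|=O(H_*)$. By (7), the positivity of $W$ and the quietness of $\tau_0$, the slacks of the other arms at $\tau$ are at least $-O(H_*)$. This proves (9).

**Step 4: escape.** Let $\tau$ be the first ready stage from $m$ on, and suppose it is finite. We impose three conditions on the unused entries and follow their consequences on $\Omega_0$.

First, require the entries drawn for arm $k$ in stage $\tau+1$ to lie in $[D,D+1]$. Require all other entries drawn in stages $\tau+1$ and $\tau+2$ to lie in $[-1,1]$. By (6), for every $i\in S$,
$$y_i(\tau+1)\le B+O(1)-w_-D/\Delta_k,$$
while the slacks of the other arms are at least $-B-O(1)$. For a large constant $D$, (R3) makes every agent of $S$ play $k$ in stage $\tau+3$. Also $\|y(\tau+2)\|\le B'$ for a constant $B'$.

Second, require the next unused entries of the stacks $(i,k)$, $i\in S$, to form a vector within distance $1$ of $-H\Delta_kM^{-1}w/4$. By (6),
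$$y(\tau+3)=Hw/2+O(\zeta H+B'+1).$$
For $\zeta$ small and a large constant $H\ge1/\zeta$, this gives $\|y(\tau+3)\|\le H$ and $Q(y(\tau+3))\le-qH^2$.

Third, require $\tau+3$ to be $H$-tame.

Given $\mathcal F_\tau$, the three conditions hold with probability at least a constant $c_0>0$. By Step 2 they are incompatible with $\Omega_0$. With (9) we obtain $\mathbb P(\Omega_0\mid\mathcal F_m)\le1-c_0/2$ for all $m\ge m_0$. Lévy's zero–one law gives $\mathbb P(\Omega_0)=0$. $\square$

*Proof (Lemma A.3).* Put $\rho=\nu/N$. Let $b\ge3$ be the least integer with $b/\ln b\ge10^6\nu\ln N$, and let $s=\lceil b^2/\ln b\rceil$. Then $s=O(\beta^2\ln\beta)$ and $\max(2b,8\nu)\le s\le b^2$. We may assume $s\le N$. It suffices to rule out sets of size $s$.

Define $v_{ij}=((E_a)_{ij})_{a\ge2}$, so that $U(f)_{ij}=(E_1)_{ij}+\langle v_{ij},f\rangle$. Orthogonality of the projections gives, for every $i$,
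$$\sum_{j=1}^Nv_{ij}v_{ij}^\top=\operatorname{diag}\big((E_a)_{ii}\big)_{a\ge2}\preceq\rho I.\tag{10}$$
For a set $J$ of $b$ nodes, put
$$\Gamma_J=\sum_{i<j\text{ in }J}v_{ij}v_{ij}^\top,\qquad\gamma_J=\rho+\|\Gamma_J\|.$$
Call $J$ *spread* if $\operatorname{tr}\Gamma_J\ge2500\,b\,\gamma_J\ln N$. This property does not depend on $f$.

**Step 1: every set $S$ of size $s$ contains a spread set.** We have $\sum_{a\ge2}(E_a)_{ii}\ge1-2\rho\ge1/2$. Two applications of Cauchy–Schwarz give
$$\sum_{i,j\in S}\|v_{ij}\|^2=\sum_{a\ge2}\|(E_a)_{SS}\|_F^2\ge\sum_{a\ge2}\frac{(\operatorname{tr}(E_a)_{SS})^2}{\operatorname{rank}E_a}\ge\frac{s^2}{4N}.$$
By (10), the terms with $i=j$ contribute at most $s\rho\le s^2/(8N)$. Draw $J=\{i_1,\dots,i_b\}$ from $S$ uniformly without replacement. Then
$$\mathbb E\operatorname{tr}\Gamma_J\ge\binom b2\frac1{8N}\ge\frac{b^2}{32N}.$$

Write $\Gamma_J/\rho=\sum_{t\le b}G_t$, where $G_t=\rho^{-1}\sum_{u<t}v_{i_ui_t}v_{i_ui_t}^\top$. By (10),
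$$0\preceq G_t\preceq I,\qquad\mathbb E[G_t\mid i_1,\dots,i_{t-1}]\preceq\frac b{s-b}I\preceq\frac{2b}sI.$$
Work on the span of the $v_{ij}$ with $i,j\in S$, which has dimension at most $s^2$. The Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ and the bound $e^{G_t}\preceq I+2G_t$ yield
$$\mathbb E\operatorname{tr}e^{\Gamma_J/\rho}\le s^2(1+4b/s)^b.$$
By Jensen's inequality, $\mathbb E\|\Gamma_J\|\le\rho(2\ln s+4b^2/s)\le8\rho\ln b$. Hence $\mathbb E\gamma_J\le9\rho\ln b$. The choice of $b$ now gives
$$\mathbb E\big[\operatorname{tr}\Gamma_J-2500\,b\,\gamma_J\ln N\big]\ge0,$$
so some $J\subset S$ is spread.

**Step 2: on a spread set, the matrix is far from positive.** Fix a spread $J$ and put $u=\sqrt{b\gamma_J\ln N}$. Let $V(f)$ be the $J\times J$ matrix with zero diagonal and off-diagonal entries $\langle v_{ij},f\rangle$. Let $\Pi=I-\mathbf 1\mathbf 1^\top/b$. Define $\Psi(f)$ as the Frobenius distance from $\Pi V(f)\Pi$ to the cone of positive semidefinite matrices.

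Since $\|V(f)\|_F^2=2f^\top\Gamma_Jf$, the function $\Psi$ is convex and $\sqrt{2\gamma_J}$-Lipschitz. By (10),
$$\mathbb E(V\mathbf 1)_i^2=\frac12\Big\|\sum_{j\in J\setminus\{i\}}v_{ij}\Big\|^2\le\frac{b\rho}2.$$
Therefore
$$\mathbb E\|\Pi V\Pi\|_F^2\ge\mathbb E\|V\|_F^2-\frac2b\,\mathbb E\|V\mathbf 1\|^2\ge\operatorname{tr}\Gamma_J-b\rho\ge\frac12\operatorname{tr}\Gamma_J.$$
Now $\Psi(f)^2+\Psi(-f)^2=\|\Pi V\Pi\|_F^2$, and $f$ is symmetric. So $\mathbb E\Psi^2\ge\frac14\operatorname{tr}\Gamma_J\ge(25u)^2$.

Talagrand's inequality [17] states that a convex $l$-Lipschitz function of independent variables in $[-1,1]$ deviates from its median by at least $t$ with probability at most $4e^{-t^2/16l^2}$. Integrating, its $L^2$ norm exceeds the absolute value of its median by at most $8l$. The median of $\Psi$ is thus at least $25u-8\sqrt{2\gamma_J}\ge13u$, and
$$\mathbb P(\Psi\le3u)\le4e^{-100u^2/(32\gamma_J)}\le4N^{-3b}.$$
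There are at most $N^b$ spread sets. With probability at least $1-1/N$, all of them have $\Psi>3u$.

**Step 3: the diagonal cannot compensate.** By Hoeffding's inequality and (10), with probability at least $1-2/N$ we have $|\langle v_{ii},f\rangle|\le2\sqrt{\rho\ln N}$ for all $i$. Also $\|(E_1)_{JJ}\|_F^2\le\operatorname{tr}(E_1)_{JJ}\le b\rho$. On this event,
$$\|U(f)_{JJ}-V(f)\|_F\le2\sqrt{b\rho\ln N}+\sqrt{b\rho}\le3u.$$
If $U(f)$ were conditionally positive on $J$, then $\Pi U(f)_{JJ}\Pi\succeq0$, and hence $\Psi\le3u$.

So, with probability at least $1-3/N$, the matrix $U(f)$ is conditionally positive on no spread set. By Step 1 the same holds for every set of size $s$. $\square$

## B Examples at the Default Stage Length

### B.1 Proof of Theorem 3.4, part 1

Choose $h$ so that Lemma 3.1 applies to all cycles. For large $N$ we have $\lambda=1-2h+2h\cos(2\pi/N)$ and $C=\Theta(N\ln N)$. The matrix $U$ is circulant. Its eigenvalues are $f_0=0$ and $f_j=\cos(C\varphi(2\pi j/N))$ for $j\not\equiv0$, where
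$$\varphi(\theta)=\arccos\frac{1-2h+2h\cos\theta}\lambda.$$
The entrywise square of $U$ is circulant, with eigenvalues $A_r=N^{-1}\sum_jf_jf_{j+r}$.

Let $S$ be the set of explorers of an arm. By (3), $U_{SS}$ has at most one negative eigenvalue. All its eigenvalues lie in $[-1,1]$, so
$$A_0\frac{|S|^2}N-|S|\max_{r\ne0}|A_r|\le\|U_{SS}\|_F^2\le\operatorname{tr}U_{SS}+2=\frac{|S|}N\sum_jf_j+2.$$
It is enough to prove that $N^{-1}\sum_jf_j\to0$, $A_0\to1/2$ and $\max_{r\ne0}|A_r|\to0$.

We can write $\varphi''(\theta)=\psi_N(\cos\theta)$. On compact subsets of $[-1,1)$, the functions $\psi_N$ converge in $C^1$ to the function obtained by setting $\lambda=1$:
$$\psi(\cos\theta)=-\frac{\sqrt{2h}\,(1-2h)\sin(\theta/2)}{2\big(1-2h\sin^2(\theta/2)\big)^{3/2}},\qquad0<\theta<2\pi.$$
Neither $\psi$ nor $\psi'$ vanishes on $[-1,1)$.

Fix $\delta>0$, and let $\omega=2\pi r/N$ with $0\le r\le N/2$. Remove arcs of length $\delta$ around $0$, $-\omega$, $-\omega/2$ and $\pi-\omega/2$. At most four arcs remain, and on them
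$$|\cos\theta-\cos(\theta+\omega)|=2|\sin(\omega/2)\sin(\theta+\omega/2)|=\Theta_\delta(\omega).$$
Put $\theta=2\pi j/N$. As functions of $j$, the phases $C\varphi(\theta)$ and $C(\varphi(\theta)+\varphi(\theta+\omega))$ have second derivatives of size $\Theta_\delta(\ln N/N)$ there. For $r\ge1$, the phase $C(\varphi(\theta)-\varphi(\theta+\omega))$ has second derivative of size $\Theta_\delta(r\ln N/N^2)$.

Van der Corput's bound [18, Theorem 2.2] states that if $|\phi''|=\Theta(\xi)$ on an interval of length at most $N$, then $\sum_je^{i\phi(j)}=O(N\xi^{1/2}+\xi^{-1/2})$ over that interval. All three exponential sums are therefore $O_\delta(N/\sqrt{\ln N})$, uniformly in $r$. The removed arcs contain $O(\delta N)$ terms. Expand $f_jf_{j+r}$ as a sum of two cosines, let $N\to\infty$, and then let $\delta\to0$. This gives the three limits. $\square$

### B.2 Proof of Theorem 3.4, part 2

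Call the $N-3$ non-hub nodes *outer*. Here $h=1/(N-2)$. The nontrivial eigenvalues of $P$ are:

- $\lambda=1-3h$, on zero-sum vectors supported on the outer nodes;
- $h$, on zero-sum vectors supported on the hubs;
- $-2h$, on the zero-sum vector that is constant on each side.

The real number whose ceiling defines $C$ is $\Theta(\sqrt N\ln N)$, and its increments in $N$ tend to zero. So $C\equiv3\pmod4$ for infinitely many $N$. Take such an $N$, sufficiently large.

The three eigenvalues of $U$ are then $1$, $-\alpha$ and $\alpha'$, where
$$\alpha=\sin\Big(C\arcsin\frac1{N-5}\Big),\qquad\alpha'=\sin\Big(C\arcsin\frac2{N-5}\Big).$$
Since $C\to\infty$ and $C/N\to0$, the function $\sin(C\arcsin t)$ is increasing and strictly concave on $[0,2/(N-5)]$. Thus $0<\alpha<\alpha'<2\alpha$.

Let $p$ be a probability vector proportional to an equilibrium, and let $b$ be its total weight on the hubs. Up to a common additive constant,
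$$(Up)_i=\begin{cases}p_i-\dfrac{1-b}{N-3},&i\text{ outer},\\[2mm]-\alpha\Big(p_i-\dfrac b3\Big)+\alpha'\Big(\dfrac b3-\dfrac{1-b}{N-3}\Big),&i\text{ a hub}.\end{cases}$$
Recall that $p$ is supported where this value is minimal. So all outer nodes have equal weight, and value $0$. We cannot have $b=0$, since the hubs would then have negative value. Hence some number $r\ge1$ of hubs have weight $b/r$ each, and any remaining hub has a strictly larger value.

If $r=1$, the value of the active hub is at most $(\alpha'-2\alpha)b/3<0$. This forces $b=1$, and the equilibrium is strict and stable.

If $r\ge2$, then $b=1$ would give the active hubs a value of at least $\alpha'/3-\alpha/6>0$, which is impossible. So all outer nodes are in the support, and the equilibrium is strict. It is not stable, because the difference of two hubs is a negative direction in (3).

Thus $W$ is regular, and its stable equilibria are exactly those supported on a single hub. Theorem 3.2 gives the almost sure statement. Since $\eta=2>1+\varepsilon$, the convergence also holds in $L^1$. The symmetry between the hubs then gives $R_i(T)/R(T)\to1/3$. $\square$
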